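\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\def\calB{{\cal B}}
\def\lra{\longrightarrow}
\def\sqle{\sqsubseteq}
\def\nsqle{\not\sqsubseteq}
\def\tstar{\mathbin{\tilde{\star}}}
\newcommand{\den}[1]{\llbracket #1 \rrbracket}

\begin{document}
\title{Super-consistency and transfinite proof normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dowek has shown that the finite intuitionistic proofs of a super-consistent theory strongly normalize. We strengthen the conclusion of this theorem until it becomes equivalent to its hypothesis. We consider classical sequent proofs of arbitrary ordinal height and width, and a non-deterministic machine that reduces their cuts and whose runs continue through limit ordinals. A theory given by a confluent rewrite system, without axioms, is super-consistent if and only if every maximal run on every such proof has a last state. Here the monotonicity condition on the universal quantifier is taken in the form that reducibility candidates satisfy. For quantifier free rules, ordinary termination on well-founded proofs is already equivalent to super-consistency. Finally, super-consistency of finite systems is $\Pi^1_1$-hard, so no arithmetical termination property can characterize it.
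\end{abstract}

\section{Introduction}

In deduction modulo, the termination of proof reduction depends on the rewrite rules that define the theory. Dowek and Werner \cite{DW} have shown that it follows from the existence of a model valued in the reducibility candidates of Tait and Girard. Dowek \cite{Dowek} has then called a theory {\em super-consistent} when it has a model in every full, ordered and complete truth values algebra. His main theorem is that, in such a theory, all proofs of intuitionistic natural deduction strongly normalize.

Other conclusions have since been drawn from this hypothesis. Dowek and Hermant \cite{DH} derive cut elimination from it directly. Brunel, Hermant and Houtmann \cite{BHH} treat the classical sequent calculus with a variant based on pre-Boolean algebras, and Allali and Hermant \cite{AH} obtain classical cut elimination from super-consistency itself. All these results concern finite proofs and give one implication only. Whether strong normalization implies super-consistency is asked in \cite{Dowek} and again in \cite{Survey}. Cousineau \cite{Cousineau} has obtained an equivalence for minimal logic, by keeping strong normalization and changing the semantic condition.

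In this paper we keep the quantification over all algebras, and look for the normalization property that it expresses. This property cannot be arithmetical, because super-consistency turns out to be $\Pi^1_1$-hard. We find it by allowing proofs to be infinite. Our proofs are those of the classical sequent calculus, except that a node may offer a choice between any number of subproofs and that a branch may have any ordinal length. Their cuts are reduced by an environment machine, which may enter either premise of a cut. At a limit ordinal, the machine resumes from a new limit of positions that it has already visited. Neither the proofs nor the machine refer to truth values.

Our main result is that a theory without axioms is super-consistent if and only if all maximal runs of this machine have a last state. In particular, in a super-consistent theory, the machine stops after finitely many steps on every well-founded proof, whatever choices are made. This already fails in some theories whose finite intuitionistic proofs strongly normalize. The definition of ordered algebras in \cite{Dowek} needs a small correction, explained in Section \ref{algebras}, and our statements refer to the corrected notion.

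Several tools are borrowed. Reasoning along trees of transfinite height comes from infinitary logic, in particular from the system of Karp \cite{Karp} and the transfinite transitivity rule of Esp\'{\i}ndola \cite{Espindola}. The machine is in the style of Curien and Herbelin \cite{CH}. Defining truth values by orthogonality relative to a set of states follows Krivine \cite{Krivine}, and the fixed point used for symmetric cuts is due to Barbanera and Berardi \cite{BB}. The converse turns a failing Henkin construction into a proof, and uses cuts as guesses that can be revised, as in Coquand's game semantics \cite{Coquand}.

We first recall the algebras and define the proofs and their reduction. We then prove the two implications. Last, we consider quantifier free rules, for which well-founded proofs are enough, and derive the lower bound.

\section{Truth values algebras}\label{algebras}

\subsection{Theories}

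We work in ZFC. Languages are first-order, possibly many-sorted, and of any cardinality. A {\em theory} is a confluent system rewriting terms to terms and atomic formulae to formulae, and $\equiv$ is the congruence it generates. Theories have no axioms.

Signs $s \in \{+,-\}$ multiply as $\pm 1$. A non-atomic formula $A$ has {\em indices} $i$, each with a {\em component} $A_i$ and a {\em polarity} $\epsilon_i$.
\begin{itemize}
\item The formulae $\top$ and $\bot$ have no index.
\item A {\em binary} formula $A_1 \star A_2$, where $\star$ is $\wedge$, $\vee$ or $\Rightarrow$, has the indices $1$ and $2$.
\item The indices of $\forall x\,C$ and $\exists x\,C$ are the terms $t$ of the sort of $x$, and the component of index $t$ is $(t/x)C$.
\end{itemize}
All polarities are $+$, except that of the index $1$ of an implication. The congruence is stable by substitution. By confluence, congruent non-atomic formulae have the same head symbol and congruent components.

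\subsection{Ordered algebras}

For an order $\sqle$, we write $\sqle^+$ for $\sqle$ and $\sqle^-$ for its converse. Thus $a \nsqle^s b$ and $b \nsqle^{-s} a$ are the same statement.

\begin{definition}[Algebra]\label{algebra}
An {\em algebra} is a complete lattice $\langle \calB,\sqle \rangle$, with greatest element $\tilde\top$, together with an element $\tilde\bot$, binary operations $\tilde\wedge$, $\tilde\vee$, $\tilde\Rightarrow$ and functions $\tilde\forall$, $\tilde\exists$ from $\wp(\calB)$ to $\calB$, such that
\begin{enumerate}
\item if $a_i \sqle^{\epsilon_i} a'_i$ for $i=1,2$, the polarities being those of $\star$, then $a_1 \tstar a_2 \sqle a'_1 \tstar a'_2$,
\item if each element of $S'$ is above an element of $S$, then $\tilde\forall S \sqle \tilde\forall S'$,
\item if each element of $S$ is below an element of $S'$, then $\tilde\exists S \sqle \tilde\exists S'$.
\end{enumerate}
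\end{definition}

A full, ordered and complete truth values algebra also has a set of positive truth values. We omit it, as it plays no role in the absence of axioms and can always be taken to be $\calB$.

\medskip\noindent{\em Remark.}
In \cite{Dowek}, sets are compared as in condition 3 for both quantifiers. Read literally, this excludes the algebra $\{0,1\}$, where $\tilde\forall\{1\}=1$ and $\tilde\forall\{0,1\}=0$, and for the same reason the algebra of candidates. Condition 2 is the dual condition, and both of these algebras satisfy it. Conditions 2 and 3 make the quantifiers monotone for the pointwise order on families, which is what the examples of \cite{Dowek} use. One could instead require only this pointwise monotonicity. There would then be more algebras, so Theorem \ref{sound} would still hold, but our proof of its converse uses conditions 2 and 3.

\subsection{Models}

A $\calB$-valued structure has non-empty domains and interprets predicate symbols by functions into $\calB$. The denotation $\den{A}_\phi$ is computed with the operations of $\calB$, a quantifier being applied to the set of denotations of its body as the bound variable ranges over the domain. The structure is a {\em model} if congruent terms, and congruent formulae, always have the same denotation.

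\begin{definition}[Super-consistent]
A theory is {\em super-consistent} if it has a $\calB$-valued model for every algebra $\calB$.
\end{definition}

Let $V$ be a set containing variables of every sort. A term or a formula is {\em over $V$} if its free variables are in $V$. Let $v$ be a function from the formulae over $V$ to $\calB$, constant on congruence classes. For a non-atomic $A$, we define $v^*(A)$ by
$$v^*(\top)=\tilde\top, \qquad v^*(\bot)=\tilde\bot, \qquad v^*(A_1 \star A_2)=v(A_1) \tstar v(A_2),$$
and $v^*(A)=\tilde Q\{v(A_t) \mid t \mbox{ over } V\}$ if the head of $A$ is the quantifier $Q$.

\begin{proposition}\label{termmodel}
If $v(A)=v^*(A)$ for all non-atomic $A$ over $V$, then the theory has a $\calB$-valued model. If the rules are quantifier free, it is enough to have such a function on quantifier free formulae.
\end{proposition}

\begin{proof}
Take the classes of terms over $V$ as domains, and let $\hat P$ map the classes of $t_1,\dots,t_n$ to $v(P(t_1,\dots,t_n))$. If the substitution $\theta$ represents the assignment $\phi$, then $\den{A}_\phi=v(\theta A)$, by induction on $A$. Hence congruent formulae have the same denotation. In the second case the equality holds for quantifier free $A$. So the two sides of each rule have the same denotation, and this extends to the congruence. \qed
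\end{proof}

\section{Transfinite proofs}

\subsection{Definition}

A sequent is a family of signed formulae: $+A$ stands for $A$ on the left and $-A$ for $A$ on the right. The signed formulae
$$-\top, \quad +\bot, \quad -(A\wedge B), \quad +(A\vee B), \quad +(A\Rightarrow B), \quad -\forall x\,A, \quad +\exists x\,A$$
are {\em passive} and their opposites are {\em active}. Rules keep their conclusion in their premises, so it suffices to say what each premise adds.

A {\em tree} is an ordered set with a least element, in which the predecessors of each node are well-ordered and each non-empty chain has a least upper bound. In particular, every maximal branch ends in a leaf. The {\em premises} of a node are its immediate successors.

\begin{definition}[Proof]
A {\em proof} consists of an end sequent and a tree in which each premise {\em adds} at most one signed formula. The {\em occurrences} at a node $n$ are the members of the end sequent and the formulae added by the nodes $m \leq n$. Each node $n$ carries one of the following rules.
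\begin{itemize}
\item {\em Axiom}, on two occurrences $+A$ and $-A'$ at $n$ with $A\equiv A'$. There is no premise.
\item {\em Cut}, on a formula $A$. There are two premises, adding $+A$ and $-A$.
\item {\em Choice}. There is a non-empty set of premises, which add nothing.
\item {\em Logical rule}, on an occurrence $sA'$ at $n$, with a non-atomic {\em principal formula} $sA$ such that $A\equiv A'$. Each premise has an index $i$ of $A$ and adds $s\epsilon_iA_i$. If $sA$ is active, there is any non-empty set of premises. If $sA$ is passive and its head is not a quantifier, there is one premise for each index. If $sA$ is passive and its head is a quantifier, there is one premise $m$, whose index is an {\em eigenvariable} $y_m$.
\end{itemize}
The eigenvariables are new and pairwise distinct, and $y_m$ may be free only in the formulae and indices attached to the nodes $n \geq m$.
\end{definition}

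The occurrence added by a node $m$ is also written $m$. A node of limit height adds nothing, so its sequent is the union of those below it. A proof is {\em well-founded} if it has no infinite branch. Finite proofs with no choice, and with one premise for each active rule, are those of the usual classical sequent calculus modulo.

\subsection{Reduction}

We fix a proof. A term is {\em ordinary} if it contains no eigenvariable. The machine binds each occurrence $+A$ to a closure that proves $A$, and each occurrence $-A$ to a closure that refutes $A$.

\begin{definition}[Environment, closure]
Environments and closures are defined by simultaneous induction. An {\em environment} at $n$ maps each eigenvariable $y_m$, $m\leq n$, to an ordinary term of its sort, and each occurrence at $n$ to a closure of the same sign. A {\em closure} of sign $s$ is
\begin{itemize}
\item the {\em free} closure $\circ^s$, or
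\item a {\em suspension} $[m,e]$, where $m$ adds a formula $-sA$ and $e$ is an environment at $m$, except that it is undefined on the occurrence $m$, or
\item a {\em value} $\langle n,e\rangle$, where $n$ carries a logical rule with principal formula $-sA$ and $e$ is an environment at $n$.
\end{itemize}
In the last two cases, the {\em type} of the closure is the formula $eA$ obtained by substituting for the eigenvariables of $A$.
\end{definition}

A value is active or passive like its principal formula, and has the same head symbol. The value $\langle n,e\rangle$ has {\em components}, which are suspensions. For a passive quantifier rule with premise $m$, each ordinary term $t$ of the appropriate sort gives the component $[m,e+(y_m\mapsto t)]$, of index $t$. Otherwise, each premise $m$ gives the component $[m,e]$. Its index is that of $m$, substituted by $e$ when it is a term.

\begin{definition}[Transition]
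A {\em state} is a {\em position} $(n,e)$, where $e$ is an environment at $n$, or an {\em interaction} $c\bowtie d$, that is, an unordered pair of closures of opposite signs. The transitions are the following.
\begin{enumerate}
\item $(n,e)\rhd(m,e)$, if $m$ is a premise of the choice $n$.
\item $(n,e)\rhd e(h)\bowtie e(h')$, if $n$ is an axiom on $h$ and $h'$.
\item $(n,e)\rhd[m,e]\bowtie[m',e]$, if $n$ is a cut with premises $m$ and $m'$.
\item $(n,e)\rhd e(h)\bowtie\langle n,e\rangle$, if $n$ is a logical rule on $h$.
\item $[m,e]\bowtie d\rhd(m,e+(m\mapsto d))$.
\item $c\bowtie d\rhd c'\bowtie d'$, if $c$ and $d$ are values with the same head symbol, and $c'$ and $d'$ are components of $c$ and $d$ with the same index.
\item $c\bowtie\circ\rhd c'\bowtie\circ$, if $c'$ is a component of the value $c$, each free closure having the appropriate sign.
\end{enumerate}
\end{definition}

Transition 5 {\em enters} a suspension. When two suspensions meet, either may be entered. Transition 6 reduces a principal cut. Transition 7 goes past a logical rule that is not involved in a cut, so that reduction continues in any of its premises.

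\subsection{Runs}

Positions are ordered by $(n,e)\leq(n',e')$ if $n\leq n'$ and $e'$ extends $e$. A non-empty chain of positions has a least upper bound, called its {\em limit}: take the least upper bound of the nodes and the union of the environments.

\begin{definition}[Run]
A {\em run} is a sequence of states $(\sigma_\xi)_{\xi<\theta}$, for an ordinal $\theta>0$, such that
\begin{itemize}
\item $\sigma_0$ is the position at the root in which all closures are free,
\item $\sigma_\xi\rhd\sigma_{\xi+1}$ whenever $\xi+1<\theta$,
\item for each limit ordinal $\lambda<\theta$, the state $\sigma_\lambda$ is the limit of a non-empty chain of earlier positions, and differs from all earlier states.
\end{itemize}
A run is {\em divergent} if it has no last state and no proper extension. A theory is {\em transfinitely normalizing} if none of its proofs has a divergent run.
\end{definition}

The states of a proof form a set, and the states of a run at limit ordinals are distinct. So every run extends to a maximal one, and transfinite normalization says that every maximal run has a last state.

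\begin{example}
Consider a proof with a branch that starts with $\omega$ cuts. The machine can climb this branch for $\omega$ steps, in any theory. This run is not divergent, since it can be continued at the node of height $\omega$.
\end{example}

\begin{example}
In a well-founded proof all chains of positions are finite, so there are no limit steps. A divergent run is then just an infinite sequence of transitions from $\sigma_0$.
\end{example}

\begin{proposition}\label{types}
If an interaction $c\bowtie d$ occurs in a run and neither closure is free, then $c$ and $d$ have congruent types.
\end{proposition}

\begin{proof}
We prove simultaneously that every environment $e$ occurring in a state of the run, at any depth, maps each occurrence $sA$ in its domain to a closure that is free or has a type congruent to $eA$. Limits and transitions 1 to 5 preserve these properties, as $\equiv$ is stable by substitution. For transitions 6 and 7, a component of index $i$ of a value of type $C$ has type $C_i$, and congruent formulae have congruent components. \qed
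\end{proof}

When two values meet in a run, one of them is therefore active and the other passive, and transition 6 applies. The last state of a maximal run is thus $\circ^+\bowtie\circ^-$, or a value for $-\top$ or $+\bot$ facing a free closure. These states correspond to the leaves of a cut free proof.

\section{From super-consistency to normalization}

\subsection{The algebra of a divergent run}

Let $R$ be the set of states of a divergent run. It has two properties.
\begin{description}
\item[(R1)] Each state of $R$ has a transition to a state of $R$.
\item[(R2)] The limit of each non-empty chain of positions of $R$ is in $R$.
\end{description}
We build from $R$ an algebra in which the theory has no model. Two sets of closures $X$ and $Y$, of opposite signs, are {\em orthogonal} if $R$ contains no interaction $c\bowtie d$ with $c\in X$ and $d\in Y$. By (R1), $\{\circ^+\}$ and $\{\circ^-\}$ are orthogonal.

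\begin{definition}[Truth values]
The set $\calB_R$ consists of the orthogonal pairs $a=(a^+,a^-)$ where $a^s$ is formed of $\circ^s$ and of values of sign $s$. We let $a\sqle b$ if $a^+\subseteq b^+$ and $a^-\supseteq b^-$.
\end{definition}

Let $N^s$ be formed of $\circ^s$ and of the values $c$ of sign $s$ such that $c\bowtie\circ^{-s}\notin R$. The greatest element of $\calB_R$ is $(N^+,\{\circ^-\})$ and the least is $(\{\circ^+\},N^-)$. For a non-empty family $(a_j)$, the pair $(\bigcap a_j^+,\bigcup a_j^-)$ is orthogonal and is the greatest lower bound. So $\calB_R$ is a complete lattice.

For a set $X$ of closures of sign $s$, let $X^\dagger$ be the set of suspensions $[m,e]$ of sign $-s$ such that $(m,e+(m\mapsto d))\notin R$ for all $d\in X$. This operation reverses inclusion.

\begin{proposition}[Saturation]\label{saturation}
One can associate with each $a\in\calB_R$ two sets of closures $\bar a^+$ and $\bar a^-$ such that
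\begin{enumerate}
\item $\bar a^s=a^s\cup(\bar a^{-s})^\dagger$ for both signs $s$,
\item if $a\sqle b$, then $\bar a^+\subseteq\bar b^+$ and $\bar a^-\supseteq\bar b^-$,
\item $\bar a^+$ and $\bar a^-$ are orthogonal.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar a^+$ be the least fixed point of the monotone function $X\mapsto a^+\cup(a^-\cup X^\dagger)^\dagger$, and let $\bar a^-=a^-\cup(\bar a^+)^\dagger$. This gives 1. The function increases with $a$, hence so does its least fixed point, and 2 follows.

For 3, assume $c\in\bar a^+$, $d\in\bar a^-$ and $c\bowtie d\in R$. As $a^+$ and $a^-$ are orthogonal, one of the two closures is a suspension. So the transition given by (R1) enters a suspension, say $c=[m,e]$, the other case being symmetric. Then $(m,e+(m\mapsto d))\in R$, whereas $c\in(\bar a^-)^\dagger$ by 1. \qed
\end{proof}

We say that a closure $c$ of sign $s$ {\em realizes} $a$ if $c\in\bar a^s$. Free closures realize all truth values, and no interaction of $R$ is formed of two realizers of the same truth value.

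\begin{definition}[Operations]
We let $\tilde\top$ and $\tilde\forall\varnothing$ be the greatest element of $\calB_R$, and $\tilde\bot$ and $\tilde\exists\varnothing$ the least. In the other cases, the part of sign $s$ of the result is formed of $\circ^s$ and of the following values of sign $s$.
\begin{itemize}
\item For $a_1\tstar a_2$: the values with head $\star$ all of whose components of index $i$ realize $a_i$, for $i=1,2$.
\item For $\tilde QS$: the passive values with head $Q$ each component of which realizes all the elements of $S$, and the active values with head $Q$ each component of which realizes some element of $S$.
\end{itemize}
\end{definition}

\begin{proposition}
With these operations, $\calB_R$ is an algebra.
\end{proposition}

\begin{proof}
We first check that the two parts of each result are orthogonal. Assume that $c$ and $d$ belong to these parts and $c\bowtie d\in R$. By (R1), transition 6 or 7 leads to an interaction of $R$. In the binary case, both closures of this interaction realize the same $a_i$. In the quantifier case, both realize the same element of $S$: take the element realized by the component of the active value if there is such a value, and any element otherwise. This contradicts Proposition \ref{saturation}.

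By the same proposition, realizers of sign $+$ are preserved when a truth value increases, and realizers of sign $-$ when it decreases. A component of index $i$ of a value of sign $s$ has sign $s\epsilon_i$. This gives condition 1 of Definition \ref{algebra}.

For condition 2, assume that each element of $S'$ is above an element of $S$. If $S'$ is empty there is nothing to prove. Otherwise, both sets are non-empty. A closure of sign $+$ that realizes all elements of $S$ realizes all those of $S'$, and a closure of sign $-$ that realizes some element of $S'$ realizes some element of $S$. As the passive values with head $\forall$ are those of sign $+$, we get $\tilde\forall S\sqle\tilde\forall S'$. Condition 3 is dual. \qed
\end{proof}

\subsection{Soundness}

\begin{theorem}[Normalization]\label{sound}
A super-consistent theory is transfinitely normalizing. In particular, all runs on its well-founded proofs are finite.
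\end{theorem}

\begin{proof}
Assume that there is a divergent run, and take a $\calB_R$-valued model. Consider the triples $(n,e,\phi)$ such that
\begin{itemize}
\item $(n,e)\in R$,
\item $\phi$ assigns elements of the model to the ordinary variables and to the eigenvariables $y_m$, $m\leq n$,
\item for each occurrence $h=sA$ at $n$, the closure $e(h)$ realizes $\den{A}_\phi$.
\end{itemize}
The initial position gives such a triple. Order the triples by extension. By (R2), each non-empty chain has an upper bound, so there is a maximal triple $(n,e,\phi)$.

Let $m$ be a premise of $n$ that adds a formula $sA$. Let $e'$ and $\phi'$ be any extensions of $e$ and $\phi$ to $y_m$ if $m$ has an eigenvariable, and $e$ and $\phi$ themselves otherwise. We claim that $[m,e']$ realizes $a=\den{A}_{\phi'}$. If not, $[m,e']\notin(\bar a^s)^\dagger$. So there is $d\in\bar a^s$ such that $(m,e'+(m\mapsto d))\in R$. As $y_m$ is not free in the occurrences at $n$, this position and $\phi'$ form a larger triple, which is impossible.

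Now apply (R1) to $(n,e)$. If $n$ is a choice, we obtain a larger triple. Otherwise we obtain an interaction of $R$, and it suffices to show that its two closures realize the same truth value. For an axiom, this holds because congruent formulae have the same denotation. For a cut, it follows from the claim.

For a logical rule on $h$, with principal formula $sA$, the closure $e(h)$ realizes $\den{A}_\phi$. We show that $\langle n,e\rangle$ does too.
\begin{itemize}
\item If $A$ is binary, its components of index $i$ realize $\den{A_i}_\phi$, by the claim.
\item If $A=Qx\,C$, let $S$ be the set of the truth values $\den{C}_{\phi+(x\mapsto z)}$. In the active case, each component realizes a truth value $\den{(t/x)C}_\phi$, which is in $S$. In the passive case, each component realizes all the elements of $S$, since $\phi'(y_m)$ is arbitrary in the claim.
\item If $sA$ is $-\top$ or $+\bot$, the value has no component. Its interaction with a free closure has no transition, so it is not in $R$. Hence the value is in $N^+$ or $N^-$ respectively. \qed
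\end{itemize}
\end{proof}

This theorem also applies in the presence of axioms, since only the validity of the congruence has been used.

\section{From normalization to super-consistency}

We fix an algebra $\calB$. From the absence of a $\calB$-valued model, we shall build a proof of the sequent $\bot\vdash$ that has a divergent run. The occurrences of this proof are labelled with elements of $\calB$. The machine does not see the labels: we use them only to select its transitions.

\subsection{Labelled proofs}

We write $(sA,b)$ for an occurrence $sA$ with label $b$. It should be read as the assertion $b\sqle^s\den{A}$. A label $b$ of sign $s$ and a label $w$ of sign $-s$ {\em conflict} if $b\nsqle^s w$. This relation is symmetric.

To {\em close} a node is to give it the logical rule on the formula $+\bot$ of the end sequent, which has no premise. We use three kinds of premises.
\begin{itemize}
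\item A {\em switch} over $W\subseteq\calB$ is a premise that adds a formula and carries a choice, with one premise for each $w\in W$. From the premise $w$ upwards, the added occurrence has label $w$. If $W$ is empty, the switch is closed instead.
\item A {\em port} for $(sA,b)$ is a switch over $\{w\mid b\nsqle^s w\}$ that adds $-sA$.
\item Say that a node {\em supports} $(sA,b)$ if, for each $w$ with $b\nsqle^s w$, it has an occurrence $(sA',u)$ with $A'\equiv A$ and $u\nsqle^s w$. A {\em relay} for $(sA,b)$ is a port for $(sA,b)$, placed on such a node, whose premise $w$ is an axiom on the new occurrence $(-sA,w)$ and on such an occurrence $(sA',u)$.
\end{itemize}
What a node supports is also supported by the nodes above it. A node is {\em regular} if all its occurrences, except that of the end sequent, have a label at this node.

\begin{definition}[Labelled proof]
A {\em labelled proof} is a proof of $\bot\vdash$, with labels, in which each regular node $n$ has one of the following forms.
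\begin{itemize}
\item An axiom on two occurrences whose labels conflict.
\item A {\em guess} of $b$ for $A$. This is a cut on $A$. The premise that adds $-A$, called the {\em exit}, gives it the label $b$. The other premise is a port for $(-A,b)$.
\item An {\em attack} with $(sA,b)$ on an occurrence $h=(-sA',u)$, where $A$ is non-atomic, $A\equiv A'$ and $b\nsqle^s u$. In cases (a) to (c), $n$ carries a logical rule on $h$ with principal formula $-sA$.
\begin{enumerate}
\item[(a)] $A=A_1\star A_2$, $b=a_1\tstar a_2$, and $n$ supports $(s\epsilon_iA_i,a_i)$ for $i=1,2$. The two premises are relays for these pairs.
\item[(b)] $-sA$ is active with head a quantifier $Q$, and $b=\tilde QS$, where $S=\{a_t\mid t\in I\}$ for a non-empty set of terms $I$. The node $n$ supports $(sA_t,a_t)$ for each $t\in I$. The premises are relays for these pairs.
\item[(c)] $-sA$ is passive with head a quantifier $Q$, and $b=\tilde QS$ for a set $S$. The premise is a switch over $\{w\mid a\nsqle^s w \mbox{ for all } a\in S\}$.
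\item[(d)] $A$ is $\top$ or $\bot$, and $b$ is $\tilde\top$ or $\tilde\bot$ respectively. The node $n$ is a cut on $A$. The premise that adds $-sA$ gives it no label and is closed. We call it {\em inert}. The other premise gives $sA$ the label $b$, and is an axiom on this occurrence and $h$.
\end{enumerate}
\end{itemize}
\end{definition}

The only nodes that are not regular are the switches and the inert premises.

\begin{proposition}\label{diverge}
Every labelled proof has a divergent run.
\end{proposition}

\begin{proof}
We define {\em good} closures and environments by induction. An environment at a regular node is good if it maps each labelled occurrence to a good closure with the same label. A good closure with label $b$ has a good environment and is
\begin{itemize}
\item the suspension of a port for some $(sA,b)$, or
\item the value, or the suspension of the inert premise, of an attack with some $(sA,b)$.
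\end{itemize}
In each case its sign is $s$. A position is good if its node is regular and its environment is good. An interaction is good if its closures are good and their labels conflict. The initial position is good.

We show that a run ending in a good state can be extended, by one to three transitions, to a run ending in a good state.

Consider first a good position. For an axiom, or an attack of kind (a), (b) or (c), the next state is a good interaction. For a guess, apply transition 3 and enter the exit. The new occurrence, labelled $b$, is bound to the suspension of the port, whose label is $b$. For an attack of kind (d), enter in the same way the premise that is not inert.

Consider now a good interaction. Assume that one of its closures is the suspension of a port for $(sA,b)$, and let $w$ be the label of the other. As $b\nsqle^s w$, we can enter the port and then choose its premise $w$. This gives a good position.

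Otherwise, both closures come from attacks, and by Proposition \ref{types} their types have the same head symbol. This symbol is not $\top$ or $\bot$, for the two labels would be equal and would not conflict. So both closures are values.

If the head symbol is a binary connective, let $a_1\tstar a_2$ be the label of the value of sign $+$ and $a'_1\tstar a'_2$ that of the other. The first is not below the second, so $a_i\nsqle^{\epsilon_i}a'_i$ for some $i$. The components of index $i$ are suspensions of relays, with signs $\epsilon_i$ and $-\epsilon_i$ and labels $a_i$ and $a'_i$. Transition 6 gives a good interaction.

If the head symbol is a quantifier $Q$, let $s$ be the sign of the passive value. It is $+$ for $\forall$ and $-$ for $\exists$. Let $S$ be the set used by the passive attack, and $S'$ the set used by the active one. We have $\tilde QS\nsqle^s\tilde QS'$. By condition 2 or 3 of Definition \ref{algebra}, there is $w\in S'$ such that $a\nsqle^s w$ for all $a\in S$. The active value has a component with label $w$, which is the suspension of a relay. Apply transition 6 with this component, enter the component of the passive value, and choose the premise $w$ of the switch. This gives a good position.

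We iterate these steps. At a limit ordinal, we take the limit of a chain of earlier positions that is not an earlier state, if there is one. We must check that this limit is good. The chain has no greatest element, so the node of its limit has limit height and is regular. Let $m$ be an added occurrence at this node, and take a position $(n,e)$ of the chain with $n>m$. Either $(n,e)$ is good, or $n$ is a switch and the next state of the run was a good position with the same environment. In both cases $e(m)$ is a good closure with the required label.

The run so obtained has no last state, and the iteration stops only when it has no proper extension. \qed
\end{proof}

\subsection{Completeness}

\begin{proposition}\label{search}
If the theory has no $\calB$-valued model, then there is a labelled proof.
\end{proposition}

\begin{proof}
We build the tree from the root, by recursion on the height, giving a least upper bound to each branch of limit length. Let $\kappa$ be an uncountable regular cardinal, larger than $|\calB|$ and than the number of formulae without eigenvariables.

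\smallskip\noindent{\em Evaluating a formula.}
To evaluate $A$ at a regular node, guess for $A$ the least element of $\calB$. After a guess of $b$, the port has a premise for each $w\nsqle b$. At this premise, guess the least upper bound of $b$ and $w$. At a limit of such guesses, guess the least upper bound of the previous ones. The evaluation ends at each exit, and its result there is the last guess.

Guesses increase strictly along a branch, so an evaluation takes fewer than $\kappa$ steps. Each guess $b$ is the least upper bound of the labels of the occurrences $+A$ added so far by the evaluation. Hence its exit supports $(+A,b)$. It also supports $(-A,b)$, as it has this very occurrence.

\smallskip\noindent{\em Stages.}
Each branch is divided into stages. At stage $\xi$, let $V_\xi$ be the set of the ordinary variables and of the eigenvariables introduced at earlier stages of the branch. We evaluate, in some well-order, one formula in each congruence class of formulae over $V_\xi$ that has not yet been evaluated on the branch. At each node where this is completed, the results define a function $v$ on the formulae over $V_\xi$. It is constant on classes and extends the functions of the earlier stages. The node supports $(sA,v(A))$ for all $s$ and $A$. There are two cases.
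\begin{enumerate}
\item Some occurrence $(sA,w)$ satisfies $w\nsqle^s v(A)$. As $(-sA,v(A))$ is supported, there is an occurrence $(-sA',u)$ with $A'\equiv A$ and $u\nsqle^{-s}w$. We end the branch with an axiom.
\item Otherwise, Proposition \ref{termmodel} gives a non-atomic $A$ over $V_\xi$ with $v^*(A)\neq v(A)$. Take $s$ such that $v^*(A)\nsqle^s v(A)$. As $(-sA,v(A))$ is supported, there is an occurrence $(-sA',u)$ with $A'\equiv A$ and $v^*(A)\nsqle^s u$. We attack it with $(sA,v^*(A))$. We take $a_i=v(A_i)$ and, for a quantifier, the set $S=\{v(A_t)\mid t\mbox{ over }V_\xi\}$.
\end{enumerate}
After an attack of kind (a), (b) or (d), all branches end. After an attack of kind (c), stage $\xi+1$ starts at each premise of the switch. At a limit of stages, the next stage starts.

\smallskip\noindent{\em The construction stops.}
Assume that a branch goes through all stages $\xi<\kappa$. Each of them ends with an attack of kind (c) and introduces one eigenvariable. When $\xi$ is a limit, the formula used in the attack is over $V_\eta$ for some $\eta<\xi$. By Fodor's lemma, a function that maps each limit ordinal below $\kappa$ to a smaller ordinal is constant on a set of size $\kappa$. Moreover, there are fewer than $\kappa$ formulae over $V_\eta$. So the same formula $A$ is used at $\kappa$ stages.

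Let $\xi$ be one of these stages. Let $S_\xi$ be its set $S$, let $y$ be its eigenvariable, and let $(-sA_y,w)$ be the occurrence added by its switch on our branch. Case 1 does not apply at stage $\xi+1$, so $v(A_y)\sqle^s w$. No element of $S_\xi$ has this property, by the definition of the switch. Thus $v(A_y)\notin S_\xi$. But $S_\xi\cup\{v(A_y)\}\subseteq S_{\xi'}$ for each later stage $\xi'$ that uses $A$. We get $\kappa$ distinct elements of $\calB$, a contradiction.

Hence each branch has fewer than $\kappa$ stages. Each stage has length less than $\kappa$, so all nodes have height less than $\kappa$. They form a set, and the resulting tree is a labelled proof. \qed
\end{proof}

\begin{theorem}[Characterization]\label{main}
A theory given by a confluent rewrite system, without axioms, is super-consistent if and only if it is transfinitely normalizing.
\end{theorem}

\begin{proof}
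One direction is Theorem \ref{sound}. If the theory has no model in some algebra, Propositions \ref{search} and \ref{diverge} give a divergent run. \qed
\end{proof}

\section{Quantifier free theories}

\subsection{Well-founded proofs}

We now assume that the rewrite rules contain no quantifier. They need not terminate, and proofs may still use quantifiers. We show that limit ordinals can then be dispensed with.

Consider the graph whose vertices are the congruence classes of quantifier free formulae. The class of a binary formula $A$ has, for $i=1,2$, an edge of index $i$ and polarity $\epsilon_i$ to the class of $A_i$. The polarity of a path is the product of the polarities of its edges. We write $A\rightrightarrows A'$ if there are two paths of opposite polarities from the class of $A$ to that of $A'$. One of them may be empty.

Excluding $A\rightrightarrows A$ is the positivity condition of Mendler \cite{Mendler}, which characterizes strong normalization for recursive equations between simple types. Super-consistency corresponds to the well-foundedness of this relation.

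\begin{theorem}\label{qf}
For a theory whose rules are quantifier free, the following are equivalent.
\begin{enumerate}
\item The theory is super-consistent.
\item All runs on well-founded proofs are finite.
\item There is no infinite sequence $A^0\rightrightarrows A^1\rightrightarrows A^2\rightrightarrows\cdots$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{sound} shows that 1 implies 2.

\smallskip\noindent{\em 3 implies 1.}
Fix an algebra $\calB$. Consider the functions $v$ from a set of vertices $D$, closed under edges, to $\calB$, such that $v(A)=v^*(A)$ for all non-atomic $A$ with class in $D$. By Zorn's lemma there is a maximal one. By Proposition \ref{termmodel}, it suffices to show that its domain $D$ contains all vertices.

If it does not, condition 3 gives $A\notin D$ such that $A\rightrightarrows A'$ holds for no $A'\notin D$. Let $E$ be the set of vertices outside $D$ that are reachable from $A$, including $A$. For $C\in E$, all paths from $A$ to $C$ have the same polarity $\pi(C)$. Order $\calB^E$ by $\sqle^{\pi(C)}$ on the coordinate $C$. This is a complete lattice. For $g\in\calB^E$, let $\Psi(g)(C)$ be $(v\cup g)^*(C)$ if the class $C$ has a non-atomic member, and $\tilde\top$ otherwise. An edge of polarity $\epsilon$ from $C$ to $C'$ in $E$ satisfies $\pi(C')=\pi(C)\epsilon$, so $\Psi$ is monotone. A fixed point of $\Psi$ extends $v$ to $D\cup E$, contradicting maximality.

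\smallskip\noindent{\em 2 implies 3.}
Assume that there is such a sequence. For each $k$, choose a positive and a negative path from $A^k$ to $A^{k+1}$. We may take both non-empty: if one is empty, the other is a cycle, and we replace the empty path by this cycle run twice.

Let $P$ be a countable set of {\em sites}, with one site $p_k$ for each $k$, and a separate site for each inner position of each chosen path. Edges between sites are inherited from the paths. Thus $p_k$ has two outgoing edges, and each other site has one. For each site $p$, choose a binary formula $A^p$ in the corresponding class.

Let $L$ be the lattice obtained by adding a least element $\mathbf{lo}$ and a greatest element $\mathbf{hi}$ to the antichain $\mathbb N$. Let $x^+=x$, and let $x\mapsto x^-$ exchange $\mathbf{lo}$ and $\mathbf{hi}$ and fix the integers. Let $F(n)=n+1$ and $F(\mathbf{lo})=F(\mathbf{hi})=0$, and define
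$$G(x,y)=\begin{cases}
\mathbf{hi} & \mbox{if $y^-$ is strictly below $x$,}\\
F(x) & \mbox{if $y^-=x$,}\\
\mathbf{lo} & \mbox{otherwise.}
\end{cases}$$
The function $G$ is monotone in both arguments, and $G(x,x^-)=F(x)$.

We associate with each site an equation on functions $v:P\to L$. If $p$ has one edge, of polarity $\epsilon$ and target $q$, the equation is $v(p)=v(q)^\epsilon$. For $p_k$, it is $v(p_k)=G(v(q)^\epsilon,v(q')^{\epsilon'})$. Here $\epsilon$ and $q$ are the polarity and the target of the first edge of the positive path, and $\epsilon'$ and $q'$ are those of the negative path. A solution of these equations would satisfy $v(p_k)=F(v(p_{k+1}))$ for all $k$. The $v(p_k)$ would then be a strictly decreasing sequence of natural numbers. So there is no solution.

We make $\calB=L^P$ an algebra, with the pointwise order. If $\star$ is the head of $A^p$, we define $(a_1\tstar a_2)(p)$ as the right-hand side of the equation of $p$, where an edge of index $i$ and target $q$ reads $a_i(q)$ in place of $v(q)$. Otherwise we let $(a_1\tstar a_2)(p)=\mathbf{hi}$. These operations have the required monotonicity. The element $\tilde\bot$ and all values of the quantifiers are $\tilde\top$.

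We now build a labelled proof, by evaluating the sites in an order of type $\omega$. To evaluate $p$, start with $x=\mathbf{lo}$. Guess for $A^p$ the element of $\calB$ equal to $x$ at $p$ and to $\mathbf{hi}$ elsewhere. At the exit, set $v(p)=x$. At the premise $w$ of the port we have $w(p)\nsqle x$, and we repeat with the least upper bound of $x$ and $w(p)$. This takes at most three guesses.

For a formula $C$, let $b^s(C)\in\calB$ be equal to $v(p)$ at each evaluated site $p$ with $A^p\equiv C$, and to the least element for $\sqle^s$ at the other sites. The current node supports $(sC,b^s(C))$. Indeed, if $b^s(C)\nsqle^s w$, then $v(p)\nsqle^s w(p)$ for one of these evaluated sites. The evaluation of $p$ has then added an occurrence $(sA^p,u)$ with $u(p)\nsqle^s w(p)$.

After each evaluation, we check whether some equation has all its sites evaluated and fails. Assume that this happens for the equation of $p$, with right-hand side $r$, and write $A=A^p=A_1\star A_2$. Take $s$ such that $r\nsqle^s v(p)$. Let $a_i=b^{s\epsilon_i}(A_i)$ and $b=a_1\tstar a_2$. Then $b(p)=r$, so $b^{-s}(A)\nsqle^{-s}b$. Hence there is an occurrence $(-sA',u)$ with $A'\equiv A$ and $b\nsqle^s u$. We attack it with $(sA,b)$, which ends the branches through this node.

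An infinite branch would give a solution of all the equations. So the labelled proof is well-founded. By Proposition \ref{diverge}, it has an infinite run. \qed
\end{proof}

\subsection{Comparison with strong normalization}

By Theorem \ref{main} and the theorem of \cite{Dowek}, transfinite normalization implies that the finite proofs of intuitionistic natural deduction strongly normalize. The converse fails, even for termination on well-founded proofs.

\begin{example}
Consider the rules $P_n\lra(P_{n+1}\Rightarrow P_{n+1})$, for $n\in\mathbb N$. A finite proof uses finitely many of them. These form a confluent, terminating and quantifier free system, and such systems are super-consistent \cite{Dowek}. So all finite intuitionistic proofs strongly normalize. But $P_n\rightrightarrows P_{n+1}$ for all $n$, so some well-founded proof has an infinite run.
\end{example}

\begin{proposition}\label{hard}
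Super-consistency is $\Pi^1_1$-hard, already for finite, orthogonal and quantifier free rewrite systems.
\end{proposition}

\begin{proof}
By a classical theorem of Kleene, well-foundedness of primitive recursive relations $\prec$ on $\mathbb N$ is $\Pi^1_1$-complete. Given $\prec$, take the symbols $0$ and $S$ and the rules of a primitive recursive definition of the function $f$ such that $f(y,x)$ is $1$ if $y\prec x$ and $0$ otherwise. Add two predicate symbols and the rules
\begin{align*}
H(x,y)&\lra K(f(y,x),y)\wedge H(x,S(y)),\\
K(0,y)&\lra\top,\\
K(S(z),y)&\lra H(y,0)\Rightarrow H(y,0).
\end{align*}
The system is orthogonal, hence confluent. If $m\prec n$, then $H(n,0)\rightrightarrows H(m,0)$. So, if $\prec$ is not well-founded, the theory is not super-consistent, by Theorem \ref{qf}.

Assume that $\prec$ is well-founded and let $\calB$ be an algebra. We interpret terms in $\mathbb N$ and define $\hat H(x,\cdot)$ by recursion on $x$ along $\prec$. Let $r_y$ be $\hat H(y,0)\mathbin{\tilde\Rightarrow}\hat H(y,0)$ if $y\prec x$, and $\tilde\top$ otherwise. We take for $\hat H(x,\cdot)$ the least fixed point of the monotone function that maps $g\in\calB^{\mathbb N}$ to $y\mapsto r_y\mathbin{\tilde\wedge}g(y+1)$. The last two rules then define $\hat K$, and we obtain a model. \qed
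\end{proof}

Thus no arithmetical property of finite rewrite systems is equivalent to super-consistency. This excludes strong normalization for any calculus in which, uniformly in the rewrite system, proofs are finite objects that can be enumerated and each proof has a computable finite set of one-step reducts. Indeed, such a property is $\Pi^0_2$. In particular, some of the finite systems of Proposition \ref{hard} are strongly normalizing in natural deduction without being super-consistent.

\section{Conclusion}

Super-consistency was introduced as a sufficient condition for the normalization of finite proofs. For theories without axioms, it is equivalent to the normalization of transfinite classical proofs. A divergent run yields an algebra in which the theory has no model, and such an algebra yields a divergent run. The short model constructions of \cite{Dowek} therefore prove more than was drawn from them: arithmetic and simple type theory, for instance, are transfinitely normalizing.

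Proposition \ref{hard} shows that a characterization has to go beyond finitary termination, but not that it has to use branches of transfinite length. For quantifier free rules, well-founded proofs are enough. We do not know whether they are enough when the rules contain quantifiers.

\end{document}
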